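# Polynomial-Size Linear Programs for Efficiently Computable Lipschitz Convex Functions of Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a convex function on the unit square, 1-Lipschitz in each variable, which a Boolean circuit evaluates to $2n$ binary places. From the circuit we construct, in polynomial time, one linear program whose value function is within $2^{-n}$ of $f$ everywhere. No smoothness or algebraic form is assumed. If $f$ is piecewise linear with rational coefficients and $n$ is a large enough multiple of their length, the representation is exact. Thus a convex program built from efficiently computable Lipschitz terms in one or two variables reduces, within tolerance $\varepsilon$, to a single linear program of size polynomial in the input and $\log(1/\varepsilon)$. Rational three-dimensional polytopes with efficiently computable support functions have exact extended formulations of polynomial size.

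**Key Words**

Separable convex programming; piecewise linear approximation; extended formulations

## 1. Introduction

Charnes and Lemke [5] brought separable convex programs within reach of the simplex method by replacing each term with a piecewise linear function. A grid chosen in advance is expensive: even a parabola needs about $\varepsilon^{-1/2}$ segments for error $\varepsilon$. Meyer [17] therefore used two segments at a time, and Ali, Charnes and Song [1] moved the segments adaptively. The polynomial methods of Hochbaum and Shanthikumar [12], for small subdeterminants, and of Chubanov [6] also solve a sequence of linear problems. We ask whether a sequence is needed at all.

For some functions it is not. Ben-Tal and Nemirovski [3] used extra variables and reflections to approximate a disc with $O(\log(1/\varepsilon))$ inequalities. This covers functions with short conic quadratic descriptions or approximations.

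Without such structure, the bounds known to us are powers of $1/\varepsilon$. Shitov [20] showed that an $m$-gon is a projection of a polytope with $O(m^{2/3})$ facets, which gives $O(\varepsilon^{-1/3})$ in one variable. Kwan, Sauermann and Zhao [16] obtained $O(\sqrt m)$ for polygons inscribed in a circle and for certain random polytopes of fixed dimension. Fiorini, Rothvoß and Tiwary [10] showed that generic polygons need $\Omega(\sqrt m)$. A recent preprint [21] starts from efficient computation, as we do, but obtains a difference of two linear programming values.

Consider the following program.

$$
\text{(P)}\qquad \min \sum_{i\in K_0} f_i(z)\quad\text{s.t.}\quad \sum_{i\in K_j} f_i(z)\le 0\ \ (j=1,\dots,m),\quad Az=b,\quad l\le z\le u .
$$

Each $f_i$ is convex and Lipschitz and depends on at most two coordinates. After scaling, it is *standard*: convex on $[0,1]^2$ and 1-Lipschitz in each variable.

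A circuit *evaluates $f$ to $n$ places* if it returns $f(x,y)$ within $2^{-n}$ whenever $x$ and $y$ are multiples of $2^{-n}$. A *model of $f$ with error $\varepsilon$* is a rational system of linear inequalities in $x,y,F$ and further variables, such that the least feasible $F$ for given $(x,y)\in[0,1]^2$ lies in $[f(x,y)-\varepsilon,\,f(x,y)]$.

We prove that a circuit evaluating a standard $f$ to $2n$ places can be turned in polynomial time into a model with error $2^{-n}$. So the cost of linearizing a term once and for all is polynomial in the cost of evaluating it.

The idea is to put all the scales of an adaptive method into one program. A partial conjugate turns $f$ into a saddle function. At each scale, a point and a supporting plane that nearly touch can identify, with very little communication, a box on which this function is almost bilinear. For other pairs the identification may be wrong. The next coarser scale pays for the error through a penalty, and the circuit is used to certify that the penalty is large enough.

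Several tools are borrowed. The link between formulations and communication is due to Yannakakis [23] and Faenza et al. [7]. The linearization of products is that of Sherali and Adams [19]. Our boxes are an approximate form of the representation of planar incidences by horizontal and vertical segments [11]. Lemma 2 concerns the game of Karchmer and Wigderson [14], and strengthens an inequality of Hrubeš [13] whose margin may be exponentially small. Its search through a fingerprinted computation is in the spirit of Feige and Kilian [8].

Section 2 gives the construction. Section 3 proves its accuracy and treats the exact case. Section 4 returns to (P).

## 2. Construction

Fix a standard $f$ and a circuit of size $S\ge n$ evaluating it to $2n$ places. Put $\varepsilon=2^{-n}$. Throughout, $n$ exceeds a suitable absolute constant, and polynomial bounds are in terms of $S$.

### Derivations

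Alice holds a point $(x,y)$ of the square. Bob holds a supporting affine function $c=rx+sy+r_0$ of $f$ with $|r|,|s|\le1$. The maximum of these functions is $f$. Neither party is limited in computing power.

A *register* is a real function of Alice's point. We use polynomially many, among them $x$, $y$ and $F=f(x,y)$. An *axiom* is a polynomial in the registers, with rational coefficients and degree bounded by an absolute constant, that is nonnegative at all her points. An equation counts as two axioms.

Let $\psi$ be a polynomial in the registers whose coefficients depend on $c$. We write $\psi\succeq0$ if one can list in polynomial time axioms, independent of $c$, of which $\psi$ is formally a nonnegative combination for every $c$. We may add polynomially many such relations and multiply boundedly many. An equation may be multiplied by any polynomial of bounded degree. Our aim is

$$D+\varepsilon\succeq0,\qquad\text{where } D=F-rx-sy-r_0. \tag{1}$$

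A *dialogue* is an exchange of $O(\log S)$ bits in a fixed format. Each message is determined by the speaker's input and the earlier messages. For a complete or partial history $\pi$, let the register $[\pi]$ be 1 if Alice's messages in $\pi$ are those she would send, and 0 otherwise. The following equations are axioms:

- $[\pi]$ is the sum over its extensions when Alice speaks next, and equals each extension when Bob does;
- $[\pi]^2=[\pi]$;
- $[\pi][\pi']=0$ when the histories first differ in a message of Alice.

They give $\sum[\pi]=1$, summed over the complete histories consistent with $c$.

Hence we may argue by cases. A relation holds *on* $\pi$ if it holds after multiplication by $[\pi]$, for all $c$ consistent with $\pi$. A quantity defined by cases means $\sum[\pi]\psi_\pi$. On $\pi$ we may use as an axiom any inequality that can be written down from $\pi$ and holds at all points consistent with $\pi$. If we can tell from $\pi$ that no such point exists, the axiom $[\pi]=0$ disposes of the case.

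### The saddle function

Extend $f$ to $\mathbb R\times[0,1]$ by $f(\xi,y)=\min_{0\le x\le1}\{f(x,y)+|\xi-x|\}$. The extension is convex, the minimum is attained at the $x$ nearest $\xi$, and $c$ remains a minorant. Put

$$g(\xi,\sigma)=\min_{0\le y\le1}\{f(\xi,y)-\sigma y\}.$$

This function is convex in $\xi$, concave in $\sigma$, and 1-Lipschitz in each. Alice and Bob know, respectively, the nonnegative convex functions

$$a(\sigma)=F-\sigma y-g(x,\sigma),\qquad b(\xi)=g(\xi,s)-r\xi-r_0,$$

and $D=a(s)+b(x)$.

On any fixed bounded region, rounding the arguments and applying ternary search computes in polynomial time a rational $\tilde g$ with $|\tilde g-g|\le\delta=O(n4^{-n})$. Indeed, by convexity each of the $O(n)$ inexact comparisons raises the minimum over the retained interval by $O(4^{-n})$.

Let $M$ be a power of two in $[n^2,2n^2)$. *Level* $k$ has parameters

$$h_k=M^k\varepsilon,\qquad \eta_k=h_k/(32M)\qquad(0\le k\le k^*),$$

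where $k^*$ is the first index with $h_k\ge8$. We omit $k$ when it is fixed. For $p=(\xi,\sigma)$ put

$$H_p(W)=g(\xi+W,\sigma)+g(\xi-W,\sigma)-2g(p),$$
$$V_p(T)=2g(p)-g(\xi,\sigma+T)-g(\xi,\sigma-T).$$

Both are nonnegative, convex, and zero at zero.

Let $w(p)$ be the largest power of two $w\le1$ for which $H_p(w)$, computed from $\tilde g$, is at most $3h/2$. Define $t(p)$ likewise from $V_p$. Then $H_p(w(p))\le2h$, and either $w(p)=1$ or $H_p(2w(p))\ge h$. So $w(p)\ge\min(1,h/4)$, and convexity gives

$$W\le3,\quad C\ge2,\quad H_p(W)\le Ch\quad\Longrightarrow\quad W\le2C\,w(p). \tag{2}$$

In particular $w_k/4\le w_{k+1}\le4Mw_k$. The same statements hold for $t$.

A *cell* is a half-open dyadic interval in $[-2,2)$. Its *index* is its left end divided by its length. A *box* $R$ is a product of two cells, and $q_R$ is the bilinear interpolant of $\tilde g$ at its corners. The box is *fitted* if its sides, divided by $w(p)$ and $t(p)$ respectively, lie in $[M^{-5},M^{-3}]$, where $p$ is its lower left corner. Put $\Lambda=2^{18}$.

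**Lemma 1.** *Let $p=(\xi,\sigma)$, $p'=(\xi',\sigma')$, $w=w(p)$ and $t=t(p)$. The following hold, also with the two directions exchanged.*

*(a) On the rectangle $p\pm(W,T)$, $g$ differs from its exact bilinear interpolant by at most $2(H_p(W)+V_p(T))$.*

*(b) If $p'\in p\pm(w,t)/256$, then $w(p')/w$ and $t(p')/t$ lie in $[1/128,128]$.*

*(c) If $V_p(d)\le4h$, then $w(\xi,\sigma\pm d)\ge w/96$.*

*(d) If $H_p(\Lambda w)\ge V_p(\Lambda t)-h$ and $p'\in p\pm2^{10}(w,t)$, then $w(p')\le2\Lambda w$.*

*(e) On the closure of a fitted box $R$, $|g-q_R|\le\eta/8$.*

Proof: (a) Let $G$ be $g$ minus the interpolant. It is nonnegative on the vertical sides and nonpositive on the horizontal sides. Its absolute values at the four midpoints sum to $H_p(W)+V_p(T)$. On each side, $|G|$ is at most twice its midpoint value. Finally, $G$ has its maximum on a vertical side and its minimum on a horizontal side.

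(b) By (a), $|G|\le8h$ on $p\pm(w,t)$. For $p'\in p\pm(w,t)/2$ this gives $H_{p'}(w/2)\le32h$, so $w(p')\ge w/128$ by (2). The same holds for $t$. Under the hypothesis of (b) we may now exchange $p$ and $p'$.

(c) On $p\pm(w,d)$ we have $|G|\le12h$. Apply (2) with $C=48$.

(d) Suppose $w(p')>2\Lambda w$. Then $w<1$, so $H=H_p(\Lambda w)\ge\Lambda h/2$. By (a), $|G|\le6H$ on $p\pm\Lambda(w,t)$. Each vertical section of $G$ is concave, and so changes between $\sigma$ and $\sigma'$ by at most $24\cdot2^{10}H/\Lambda$.

On $\xi'\pm w(p')$, the function $g(\cdot,\sigma')$ lies at most $2h$ below its chord. This interval contains $\xi\pm\Lambda w$, so $H_{(\xi,\sigma')}(\Lambda w)\le4h$. Hence
$$H\le4h+96\cdot2^{10}H/\Lambda\le4h+H/2,$$
contradicting $H\ge\Lambda h/2$.

(e) Take $G$ as in (b), centered at the corner of $R$. By convexity and concavity its oscillation on $R$ is at most $64M^{-3}h$. Interpolation reproduces bilinear functions, so $|g-q_R|\le64M^{-3}h+\delta\le\eta/8$. ■

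### The dialogue at level $k<k^*$

All announced scales are powers of two in $[4^{-n},4]$, and the format requires $W_0\ge W_1\ge W_2$ and $T_0\ge T_1\ge T_2$. A party who cannot carry out an instruction makes a default choice within the format.

**Step 0.** Bob forms $I=\{\xi\in[-3,3]:b(\xi)\le2h\}$ and announces the largest power of two $W_0\le|I|$. Alice forms $J$ from $a$ and announces $T_0$ in the same way. Set $j=0$.

**Step 1.** Bob lists the $O(M^5)$ cells of length $M^{-4}W_j$ within distance $MW_j$ of an end of $I$. He announces a prime modulo which their indices are distinct. A prime of polynomial size exists, because the product of the differences has polynomially many bits.

Alice sends the residue of the cell of that length containing $x$. Bob's *guess* is the listed cell with this residue. They then do the same with roles exchanged, using $J$, $T_j$ and $s$. If $j=2$, go to Step 3.

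**Step 2.** Among the points of $I$ in the closure of his guess, Bob takes a point $x_j$ farthest from the center of $I$. Alice chooses $s_j$ likewise. Alice and Bob announce, respectively,
$$W_{j+1}=\min\{W_j,w(x,s_j)\},\qquad T_{j+1}=\min\{T_j,t(x_j,s)\}.$$
Increase $j$ and go to Step 1.

**Step 3.** Alice's box $R_A$ is the product of her last cell containing $x$ and her last guess. Bob's box $R_B$ is the product of his last guess and his last cell containing $s$.

Let $\alpha_0,\alpha_1$ be the values of $F-\sigma y-q_{R_A}(x,\sigma)$ at the ends of the vertical side of $R_A$. Let $\beta_0,\beta_1$ be the values of $q_{R_B}(\xi,s)-r\xi-r_0$ at the ends of the horizontal side of $R_B$.

If $R_A$ is fitted and some multiple $m_A\in[0,2h]$ of $\eta$ is within $\eta$ of both $\alpha_i$, Alice announces such a multiple. Otherwise she rejects. Bob likewise announces $m_B$ or rejects.

The history is *accepted* if nobody rejects. It is *live* if in addition $m_k=m_A+m_B\le h/4$.

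At level $k^*$ we have $w=t=1$. There the parties simply announce their cells of length $M^{-4}$ and carry out Step 3 on the common box. On $[-2,2]$ the functions $a,b$ are at most 6 and 2-Lipschitz, so by Lemma 1(e) neither party rejects. We omit rejection from the format at this level and call all its histories live.

### The truncated slacks

Boxes are encoded by $N=O(n)$ bits, and $M\ge20N$. Let $\Delta_k$ be the Hamming distance between the codes of $R_A$ and $R_B$. It is affine in Alice's bits, and $0\preceq\Delta_k\preceq N$.

Let $\hat x,\hat s\in[0,1]$ be the relative positions of $x$ in $R_A$ and of $s$ in $R_B$. On an accepted history put

$$D_k=(1-\hat s)\alpha_0+\hat s\alpha_1+(1-\hat x)\beta_0+\hat x\beta_1 .$$

The axioms $|\alpha_i-m_A|\le\eta_k$ and $0\le\hat x\le1$ give

$$m_k-2\eta_k\preceq D_k\preceq m_k+2\eta_k. \tag{3}$$

With $\omega_k=h_k/(8N)$, define

$$E_k=\begin{cases}D_k+\omega_k\Delta_k&\text{on live histories,}\\ h_k/8&\text{on all others.}\end{cases}$$At the top level the box is common and known from the history, so the terms in $q_R$ cancel. Therefore

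$$E_{k^*}=D,\qquad -2\eta_k\preceq E_k\preceq h_k/2\quad(k<k^*). \tag{4}$$

We shall prove (1) by showing $E_{k+1}\succeq E_k$.

## 3. Accuracy

We first need to certify that equal inputs to a circuit give equal outputs. Proceeding gate by gate would lose an exponential factor.

**Lemma 2.** *Let Alice and Bob hold inputs, at Hamming distance $\Delta$, to a given circuit of polynomial size. Let $e_j$ indicate that gate $j$ has different values on the two inputs. With polynomially many added registers, $e_j\preceq2\Delta$.*

Proof: Assume fan-in two. Order the gates topologically, inputs first, and let there be at most $2^\lambda$, where $\lambda=\Theta(\log S)$. After padding with dummy gates, place them at the leaves of a complete tree of arity $B=\lceil\sqrt\lambda\rceil$ and depth $d=O(\lambda/\log\lambda)$, with $d\le\lambda$.

Take a field of characteristic two with between $8\lambda^2$ and $16\lambda^2$ elements, and independent random elements $\rho_1,\dots,\rho_d$. Each party assigns values to the nodes. A leaf has its gate value. A node of height $l$ whose children have values $z_0,\dots,z_{B-1}$ has value $\sum_i\rho_l^iz_i$. The children's values form the node's *string*, of $\mu=O(\sqrt\lambda\log\lambda)$ bits.

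The first difference of two distinct $\mu$-bit strings can be found with error probability $\theta$ by exchanging $O(\log(\mu/\theta))$ random parities. This is noisy binary search [9]; see also [22]. By Newman's sampling argument [18], error $1/(8\lambda)$ is achieved with $O(\log\lambda)$ communicated bits and $O(\log\lambda)$ public coins. Before sampling there are only $O(\mu\log\lambda)=O(\lambda)$ coins, so the sample can be found in polynomial time by conditional expectations.

Consider the following search. Starting at the root, run this protocol with fresh coins and descend to the child containing the reported position. At the leaf $t$ reached, exchange the gate values. Output $t$ if they differ, and $\infty$ otherwise.

The search uses $O(\lambda)$ coins and bits in all. For fixed coins it is a dialogue. So the probability $P_t$ of output $t$ is an average of polynomially many quantities defined by cases, with $P_t\succeq0$ and $\sum P_t=1$. We claim that for every leaf $i$,

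$$e_i\Big(\tfrac14-\sum_{t>i}P_t\Big)\succeq0, \tag{5}$$

where the sum includes $\infty$.

Fix the coins, and define the following indicators.

- $Z_l$: the values differ at the ancestor of $i$ of height $l$. Put $C_l=Z_{l-1}(1-Z_l)$.
- $Y_l$: the values differ at the visited node of height $l$.
- $U_l$: the strings differ at that visited node and the protocol errs there.

Since $Z_0=e_i$ and $Z_{l-1}-Z_l\preceq C_l$, we have $e_i(1-Z_l)\preceq e_i\sum_{l'}C_{l'}$.

On a history that leaves the path to $i$ toward the right at height $l$, we have $1\preceq1-Z_{l-1}+U_l$. On every history, $Y_l-Y_{l-1}\preceq U_l$. Each of these relations is derived by letting Alice also reveal the string of the one node concerned, and discarding the cases in which her statements contradict one another.

On a history with output $\infty$ we have $Y_0=0$ and $Y_d=Z_d$, so summing gives $1\preceq1-Z_d+\sum U_l$. Altogether,

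$$e_i\cdot\mathbf 1[\text{output}>i]\preceq e_i\sum_l(C_l+U_l).$$

Now average. The string of a node of height $l$ does not depend on $\rho_l$. Once Alice reveals it, the average of $C_l$ over $\rho_l$ is a constant. This constant is at most $B/(8\lambda^2)\le1/(8\lambda)$, by counting roots.

Likewise, fix the coins and the search above height $l$, and let Alice reveal the visited node's string. The average of $U_l$ over the fresh coins is then a constant at most $1/(8\lambda)$. This proves (5).

Let $t$ be a noninput gate with predecessors $i,i'<t$. Revealing three bits gives $e_t=e_te_i+e_t(1-e_i)e_{i'}$. Also $P_t=P_te_t$. Hence (5) yields
$$P_t\Big(\tfrac14-\sum_{t'\ge t}P_{t'}\Big)\succeq0.$$
For $t=\infty$ the same relation, multiplied by $e_j$, follows from (5) with $i=j$.

Let $\Gamma$ be the sum of $P_t$ over noninput gates and $\infty$. Summing over these $t$,
$$e_j\Gamma^2\preceq2e_j\sum_tP_t\sum_{t'\ge t}P_{t'}\preceq\tfrac12e_j .$$

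Finally, $1-\Gamma^2$ is the probability that at least one of two independent searches exhibits a differing input bit. Arguing by cases on their histories gives $0\preceq1-\Gamma^2\preceq\Delta$. Thus $e_j\preceq\frac12e_j+\Delta$. ■

**Lemma 3.** *If the circuit computes a rational number in $[-C,C]$, with values $\gamma$ for Alice and $\gamma'$ for Bob, then $\pm(\gamma-\gamma')\preceq16C\Delta$.*

Proof: It suffices to obtain $8\Delta$ for values in $[0,1]$. Let the circuit output $\gamma=P/Q$, where $P,Q$ are binary fractions with $0\le P\le Q$ and $\frac12\le Q<1$. Lemma 2, applied to each digit, bounds $\pm(P-P')$ and $\pm(Q-Q')$ by $2\Delta$. Now use the register $Q^{-1}\in[0,2]$ and the identity
$$\gamma-\gamma'=Q^{-1}\big((P-P')-\gamma'(Q-Q')\big).\qquad■$$

To compare two levels, run the dialogues of levels $k+1$ and $k$. Until the end of Lemma 5, the symbols $h,\eta,w,t,W_j,T_j$ refer to level $k$, while $R_A,R_B$ are the boxes of level $k+1$.

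If level $k+1$ is live, divide each side of its boxes into $M^3$ equal parts. Alice names the horizontal part containing $x$, and Bob the vertical part containing $s$. In any box $R$ of this shape, these choices select a small box, whose lower left corner we call $p(R)$. Let $\Phi(R)$ be the box with sides $M^{-4}W_2$ and $M^{-4}T_2$ that contains $p(R)$.

The *summary* $\tau(R)$ consists of:

1. the powers of two $u=w(p(R))$ and $v=t(p(R))$;
2. a type, *horizontal* if $H_{p(R)}(\Lambda u)\ge V_{p(R)}(\Lambda v)$ when computed from $\tilde g$, and *vertical* otherwise;
3. for each of the six residues sent at level $k$, the corresponding residue for the cell containing the relevant coordinate of $p(R)$;
4. the offset of $\Phi(R)$ from $R$, in units of the sides of the small box, if it is a pair of integers of absolute value at most $M^5$, and a blank otherwise.

The summary has $O(\log n)$ bits. Given the history, both $\tau$ and $\Phi$ are computed by circuits of polynomial size. The parties announce $\tau(R_A)$ and $\tau(R_B)$.

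**Definition:** The combined history is *regular* if level $k+1$ is live, $m_{k+1}<3h/4$, and the two summaries agree.

Put $\kappa=2\Lambda$. In a regular history, consider the following requirements on the messages of level $k$. All can be checked from the history.

(i) $W_j\ge u/\kappa$ and $T_j\ge v/\kappa$.

(ii) Each residue sent is the one in the summary.

(iii) $W_1\le\kappa u$ for horizontal type, and $T_1\le\kappa v$ for vertical type. For both types, $W_2\le\kappa u$ and $T_2\le\kappa v$.

(iv) Nobody rejects.

**Lemma 4.** *Let one party's input be consistent with a regular history. Each message of that party meets the requirements if all earlier messages do. If all messages meet them, that party's box at level $k$ is the image under $\Phi$ of that party's box at level $k+1$, and the offset is not blank.*

Proof: We treat Bob; the argument for Alice is symmetric. Let $p=p(R_B)=(x^\circ,s^\circ)$.

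The box $R_B$ is fitted at level $k+1$. By Lemma 1(b) and (2), the sides of the small box, divided by $u$ and $v$ respectively, lie between constant multiples of $M^{-8}$ and $M^{-5}$. In particular, $w$ and $t$ at $(x^\circ,s)$ are within a factor 128 of $u$ and $v$. Also, since $\eta_{k+1}=h/32$, Lemma 1(e) gives
$$b(x^\circ)\le m_{k+1}+2\eta_{k+1}\le h.$$

Let $d$ be the distance from $x^\circ$ to the nearer end of $I$. Since $H_{(x^\circ,s)}(d)\le4h$, (2) gives $d\le8w(x^\circ,s)$.

Conversely, if that end is $\pm3$, then $d\ge1$. Otherwise $b=2h$ there, and convexity with $b\ge0$ gives $H_{(x^\circ,s)}(\lambda d)\ge(\lambda-1)h$ for $\lambda\ge1$. In both cases $w(x^\circ,s)\le3d$. Hence

$$u/384\le d\le2^{10}u. \tag{6}$$

So $W_0\ge d$ meets (i).

Consider round $j$. By (i), its cells are longer than the sides of the small box. Thus $s$ and $s^\circ$ lie in the same cell, and Bob's residue meets (ii). By (i) and (6), the cell containing $x^\circ$ is on his list. By (ii) for Alice's residue, this cell is his guess.

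We next show that $|x_j-x^\circ|\le d$. If the two points are on the same side of the center of $I$, then $x_j$ lies between $x^\circ$ and the nearer end. Otherwise the cell contains the center, and $|x_j-x^\circ|\le|I|/4\le d$. Lemma 1(c), with directions exchanged, now gives
$$t(x_j,s)\ge t(x^\circ,s)/96\ge v/\kappa.$$
So $T_{j+1}$ meets (i).

If the type is vertical, (6) and Lemma 1(d) give $T_2\le T_1\le t(x_0,s)\le\kappa v$. If it is horizontal, then $W_1\le\kappa u$, so $|x_1-x^\circ|\le\kappa M^{-4}u$. Lemma 1(b) then gives $T_2\le t(x_1,s)\le128v$. This proves (iii).

Bob's final box contains $p$, so it is $\Phi(R_B)$. Its sides are within constant factors of $M^{-4}u$ and $M^{-4}v$. It is therefore fitted, by Lemma 1(b), and its offset is a pair of integers of size $O(M^4)$.

Since $0\le b\le2h$ on $x^\circ\pm d$, the function $b$ varies by $O(M^{-4}h)$ along the box. By Lemma 1(e), both $\beta_i$ are within $\eta/4$ of $b(x^\circ)\in[0,h]$. So Bob does not reject. ■

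**Lemma 5.** $E_{k+1}\succeq E_k$ *for* $0\le k<k^*$.

Proof: We argue by cases, using $E_k\preceq h/2$, $\eta_{k+1}=h/32$ and $\omega_{k+1}\ge2h$.

If level $k+1$ is not live, then $E_{k+1}=Mh/8\ge h/2$.

If it is live and $m_{k+1}\ge3h/4$, then $E_{k+1}\succeq h/2$ by (3).

If it is live and the summaries differ, apply Lemma 2 to a bit in which they differ. This gives $\Delta_{k+1}\succeq\frac12$, so $E_{k+1}\succeq h-2\eta_{k+1}\ge h/2$.

There remain the regular histories. Suppose a requirement is violated, and take the first offending message. If it is Alice's, then $[\pi]=0$ is an axiom by Lemma 4. If it is Bob's, no $c$ is consistent with the history.

Otherwise level $k$ is accepted, with boxes $\Phi(R_A)$ and $\Phi(R_B)$. Then

$$E_k\preceq D_k+\omega_k\Delta_k, \tag{7}$$

because if the level is not live, (3) gives $D_k\succeq h/8$. Lemma 2, applied to each bit of $\Phi$, gives

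$$\omega_k\Delta_k\preceq2N\omega_k\Delta_{k+1}=\tfrac h4\Delta_{k+1}. \tag{8}$$

The offsets agree, so Bob's two boxes are a translate of Alice's two boxes. Let $\gamma_{ij}(R)$ be the value of $q_{\Phi(R)}-q_R$ at corner $(i,j)$ of $R\cap\Phi(R)$. Let $\lambda_0,\lambda_1$ be the barycentric coordinates of $x$ in the horizontal side of Alice's intersection. Let $\mu_0,\mu_1$ be those of $s$ in the vertical side of Bob's. The terms in $F,y,r,r_0$ cancel between the levels, leaving

$$D_{k+1}-D_k=\sum_{i,j}\lambda_i\mu_j\big(\gamma_{ij}(R_A)-\gamma_{ij}(R_B)\big).$$

This identity is derivable, since it is a combination, with Bob's coefficients, of equations among Alice's registers. Those equations relate her relative positions in the three boxes, and give the difference of her two affine functions at each end of the vertical side of the intersection.

By Lemma 1(e), $|\gamma_{ij}|\le h/128$ for both parties, and we clip the circuit's output to this range. Lemma 3 gives $D_{k+1}-D_k\succeq-\frac h8\Delta_{k+1}$. With (7) and (8),
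$$E_{k+1}-E_k\succeq\big(\omega_{k+1}-\tfrac h8-\tfrac h4\big)\Delta_{k+1}\succeq0.\qquad■$$

**Theorem 1.** *There is an absolute constant $n_0$ with the following property. Given $n\ge n_0$ and a circuit of size $S\ge n$ evaluating a standard function $f$ to $2n$ places, one can construct a model of $f$ with error $2^{-n}$ in deterministic time polynomial in $S$.*

Proof: By (4) and Lemma 5, $D=E_{k^*}\succeq E_0\succeq-\varepsilon$, which is (1). The derivation for each pair of adjacent levels has bounded degree and polynomial size. These $O(n)$ derivations are only added.

In the resulting list of axioms, replace each nonconstant monomial by a variable, and require each axiom to be nonnegative. The true register values give a feasible solution with $F=f(x,y)$ at every point of the square. By (1), every feasible solution satisfies $F\ge c(x,y)-\varepsilon$ for all $c$. Hence $F\ge f(x,y)-\varepsilon$. ■

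Error enters only at level 0, and for polyhedral functions it can be removed.

**Theorem 2.** *Suppose in addition that $f$ is a maximum of affine functions whose coefficients are rationals of at most $L$ bits, where $L$ is given. If $n\ge C_0L$ for a suitable absolute constant $C_0$, one can construct a model with error zero in time polynomial in $S$.*

Proof: Restrict Bob to the pieces of $f$ that are active on an open set. Choose $L'=O(L)$, with $L'\ge L$, so that the vertices of the regions of linearity have denominators at most $2^{L'}$. Restrict Alice to points with such denominators. Convex combinations of her feasible solutions still cover the graph of $f$. It therefore suffices to prove $E_0\succeq0$ on live histories.

Define the *marks* of a cell as follows. If its length is at least $2^{-2L'}$, they are its two ends. Otherwise the cell contains at most one rational with denominator at most $2^{L'}$, and this is its mark if it exists. Marks, and the values of $g$ at pairs of marks, have $O(L)$ bits. They can be computed exactly by continued fractions.

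Each party announces which sides of his or her box have marks. Alice's horizontal side and Bob's vertical side always do, and we make this part of the format. If the announcements differ, Lemma 2 gives $E_0\succeq\omega_0/2-2\eta_0\ge0$.

Otherwise all sides have marks. Let Alice's be $\xi_i,\sigma_j$ and Bob's $\xi'_i,\sigma'_j$. Write $x=\sum\lambda_i\xi_i$ and $s=\sum\mu_j\sigma'_j$ as convex combinations. By liveness and Lemma 1(e), the numbers

$$F-\sigma_jy-\sum_i\lambda_ig(\xi_i,\sigma_j),\qquad \sum_j\mu_jg(\xi'_i,\sigma'_j)-r\xi'_i-r_0$$

have absolute value at most $h_0=2^{-n}$. They are rationals of $O(L)$ bits, so they vanish when $C_0$ is large enough.

Let $\gamma_{ij}$ and $\gamma'_{ij}$ be the values of $g-q_R$ at the pairs of marks in the two boxes. Use hats for relative positions. Substitution gives

$$D_0=\sum_{i,j}\lambda_i\mu_j(\gamma_{ij}-\gamma'_{ij})+(\alpha_1-\alpha_0)\sum_j\mu_j(\hat\sigma'_j-\hat\sigma_j)+(\beta_1-\beta_0)\sum_i\lambda_i(\hat\xi_i-\hat\xi'_i).$$

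Here $|\gamma_{ij}|,|\gamma'_{ij}|\le\eta_0$, and $|\alpha_1-\alpha_0|,|\beta_1-\beta_0|\le2\eta_0$. Apply Lemma 3 to each difference under a summation sign. Note that $\pm P\preceq P_0$ and $\pm Q\preceq Q_0$ imply $PQ\succeq-P_0Q_0$, because
$$2(P_0Q_0+PQ)=(P_0+P)(Q_0+Q)+(P_0-P)(Q_0-Q).$$
Thus $D_0\succeq-80\eta_0\Delta_0$. Since $M\ge20N$, we have $\omega_0\ge80\eta_0$, and so $E_0\succeq0$. ■

**Corollary.** *Let a circuit evaluate the support function of a nonempty compact convex set $K\subseteq[-1,1]^3$ to $2n$ places on the boundary of $[-1,1]^3$, where $n\ge n_0$. In polynomial time one can construct a linear system whose projection contains $K$ and lies within distance $2^{1-n}$ of it. If $K$ is a polytope with $L$-bit rational vertices and $n$ is a large enough multiple of $L$, the projection can be made equal to $K$.*

Proof: On each of the six faces of the cube, half the support function is standard after rescaling the face. Take its model, and add $\varepsilon$ to $F$ in the approximate case.

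Require of $z\in\mathbb R^3$ that $d^Tz\le2F$ for every feasible solution of each model, where $d$ is the corresponding point of the face. The set of such $z$ contains $K$ and lies within $\ell_1$-distance $2\varepsilon$ of it. In the exact case it equals $K$. By Farkas' lemma, each of the six requirements is a linear system in $z$ and multipliers. ■

## 4. Computational Aspects

Suppose that (P) is feasible, has rational data and given Lipschitz bounds, and has terms that can be evaluated in time polynomial in the number of places. Scale each term and replace it by its model, choosing the errors so that in the original units they sum to at most $\varepsilon$.

The result is one linear program, constructed in time polynomial in the input length and $\log(1/\varepsilon)$. It is a relaxation of (P). Any optimal solution satisfies the linear constraints, violates each nonlinear constraint by at most $\varepsilon$, and has true cost at most $\varepsilon$ above the optimum of (P). The models do not depend on $A$ or $b$. The same guarantee therefore holds after integrality conditions or other constraints on $z$ are added to both programs.

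Conversely, linear programming is solvable in polynomial time, so a short model yields a small circuit. Hence a standard function has models of encoding length polynomial in $\log(1/\varepsilon)$ if and only if it has evaluation circuits of size polynomial in the number of places.

As an example of the exact case, take the convex hull of the integer points in the ball of integer radius $R$ about the origin of $\mathbb R^3$. It has $\Theta(R^{3/2})$ vertices [2]. Integer linear optimization over a convex semialgebraic set of fixed dimension and degree takes polynomial time [15]. By the Corollary, this hull is exactly the projection of a linear system of size $(\log R)^{O(1)}$.

The polynomials obtained here have large degree, and we report no numerical tests. The proof uses the fact that both arguments of $g$ are scalar, and it gives no result for general terms in three or more variables. Some limit is necessary, since efficiently computable convex sets of growing dimension can require exponentially large approximating programs [4].
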